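\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\loc}[1]{[\![#1]\!]}
\newcommand{\Ka}{\mathcal K_\alpha}
\newcommand{\Ea}{\mathcal E_\alpha}
\newcommand{\Ha}{\mathcal H_\alpha}
\newcommand{\rr}{\mathbf r}

\begin{document}

\title{A Capacity Criterion for Exact Regional and Boundary Controllability of Semilinear Caputo Diffusion Systems\\ in Dimensions Two and Three}
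\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine on which regions the final state of a semilinear diffusion system of Caputo order $\alpha\in\,]0,1]$ can be prescribed exactly. The domain is bounded and Lipschitz, of dimension $n=2$ or $3$, the diffusion matrix is symmetric, elliptic and merely bounded, and the uncontrolled solution is assumed bounded. The actuator is any finite measure $\mu$, for instance a countable array of point sources. For nonlinearities of growth $m<n/(n-2)$ and controls in $L^{2/\alpha}(0,T;L^1(\mu))$, every $H^1$ target is reached on a set $\Sigma$ if and only if $\Sigma\setminus\supp\mu$ has zero capacity. In particular, every element of $H^{1/2}(\Gamma)$, however large, is reached on a boundary region $\Gamma$ if and only if $\Gamma\subset\supp\mu$. For controls in $L^{2/\alpha}(0,T;L^2(D))$, regular regions and $m<(n+2)/(n-2)$, the criterion becomes a uniform density condition on $D$ along the region. The controls are limits of a geometrically convergent algorithm.
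\end{abstract}

\noindent\textbf{Keywords:} Caputo derivative, semilinear systems, regional boundary controllability, pointwise actuators, capacity.

\noindent\textbf{MSC:} 26A33, 35R11, 93B05, 93C10, 93C20.

\section{Introduction}

Time fractional diffusion equations describe transport in media that trap particles for long periods. Such media are usually heterogeneous, and the quantity to be regulated is often a concentration on a wall or in a small zone rather than the whole state. Regional controllability was introduced for questions of this kind, first for internal regions \cite{ElJai} and then for parts of the boundary \cite{Zerrik}. Ge, Chen and Kou carried it over to linear fractional systems \cite{GeChenKou}.

In those works, exact controllability is characterized by conditions on the range of an operator. Tajani, El Alaoui and Torres \cite{TET} studied the semilinear Caputo system; see \cite{TET2} for the Riemann--Liouville case. To reach a target on a boundary region $\Gamma$, they control an adjacent internal region. They obtain the small elements of the linear reachable space, under the assumption, among others, that the Duhamel kernel maps the state space into that reachable space. This leaves open the basic question: \emph{which actuators make the system exactly controllable on a given region?} To our knowledge, no geometric answer has been published, even for the linear heat equation.

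Results on concrete equations address other properties. Linear subdiffusion with smooth coefficients is approximately controllable from any open set \cite{FY}. It cannot in general be brought to rest \cite{LZ}, nor even driven to zero at one instant by controls bounded in time if an open set is left uncontrolled \cite{CEM}. Under regularity assumptions, the heat equation is null controllable from measurable sets \cite{AEWZ,BM}. Its exactly reachable states are analytic away from the control \cite{SW}, and small holomorphic targets are reachable for semilinear heat equations in a ball \cite{ETS}.

Our aim is to answer the above question for the system
\begin{equation}\label{sys}
\begin{cases}
{}^CD^\alpha_{0^+}y+Ay=f(y)+u(t)\mu & \text{in }\Omega\times\,]0,T],\\[2pt]
\partial y/\partial\nu_A=0 & \text{on }\partial\Omega\times\,]0,T],\\[2pt]
y(\cdot,0)=y_0 & \text{in }\Omega.
\end{cases}
\end{equation}
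Here $0<\alpha\le1$, $T>0$, $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain with $n\in\{2,3\}$, and $A=-\operatorname{div}(a\nabla\cdot)$, where $a$ is real, symmetric, bounded, measurable and uniformly elliptic. The actuator is a finite positive Borel measure $\mu$ on $\overline\Omega$, and $u(t)$ is a density with respect to $\mu$. A control distributed over a zone $D$ corresponds to $\mu=\chi_D\,dx$, and an array of pointwise actuators to an atomic $\mu$. Any part of $\mu$ on $\partial\Omega$ acts as a flux. We assume that $f$ is locally Lipschitz with polynomial growth $m$, and that the uncontrolled solution is bounded; see $(H_1)$ and $(H_2)$ below. We prove the following.
\begin{itemize}
\item Let $m<n/(n-2)$ and allow controls in $L^{2/\alpha}(0,T;L^1(\mu))$. Then \eqref{sys} is exactly controllable on an arbitrary set $\Sigma\subset\overline\Omega$ if and only if $\Sigma\setminus\supp\mu$ has zero capacity (Theorem~\ref{thmA}).
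\item Let $m<(n+2)/(n-2)$, $\mu=\chi_D\,dx$, and allow controls in $L^{2/\alpha}(0,T;L^2(D))$ and solutions continuous in $H^1$. Then \eqref{sys} is exactly controllable on a regular internal or boundary region if and only if $D$ fills a fixed fraction of every small ball centered on the region (Theorem~\ref{thmB}). Sufficiency persists for $n=3$, $m=5$, and fails in general for larger $m$ or for a larger time exponent (Proposition~\ref{sharp}).
\end{itemize}
For $n=2$ every finite $m$ is allowed. Both theorems cover the term $y^2$ used in \cite{TET}, and neither requires the target to be small. The first shows that point sources forming a discrete subset of $\Omega$ can give exact control on the boundary, although they give it on no internal region.

The proofs use no unique continuation property, which may fail for our coefficients \cite{Miller}. We borrow three classical devices: time intervals shrinking to $T$ on which finer and finer scales are treated, as in Lebeau and Robbiano \cite{LR}; Widman's hole filling \cite{Widman}; and the exponential conjugation of Combes and Thomas \cite{CT}. Density conditions of the type in Theorem~\ref{thmB} appear in Luecking's theorem on dominating sets for Bergman spaces \cite{Luecking} and, at a single scale, in null controllability on $\mathbb R^n$ \cite{EV,WWZZ}.

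Section~\ref{s2} contains definitions and kernel estimates. The controllability theorems are proved in Section~\ref{s3}. Section~\ref{s4} gives the algorithm and returns to the two examples of \cite{TET}. Section~\ref{s5} lists some open questions.

\section{Preliminaries}\label{s2}

We write $X=H^1(\Omega)$, $\|\cdot\|$ for the norm of $L^2(\Omega)$, $|E|$ for Lebesgue measure, and $B(x,r)=\{x'\in\overline\Omega:|x'-x|<r\}$. Throughout,
\[
p=2/\alpha,\qquad 1/p'=1-\alpha/2 .
\]
Fractions with denominator $n-2$ equal $+\infty$ when $n=2$.

\begin{definition}[See \cite{Mainardi}]
For $0<\alpha<1$, the Caputo derivative is
\[
{}^CD^\alpha_{0^+}y(t)=\frac1{\Gamma(1-\alpha)}\int_0^t(t-t')^{-\alpha}\,\partial_ty(t')\,dt'.
\]
For $\alpha=1$ it is the ordinary derivative.
\end{definition}

The operator $A:X\to X'$ is given by $\langle Av,w\rangle=\int_\Omega a\nabla v\cdot\nabla w$. On $D(A)=\{v\in X:Av\in L^2(\Omega)\}$ it is self-adjoint and nonnegative, with compact resolvent. Moreover, $D(A^\gamma)=H^{2\gamma}(\Omega)$ for $0\le\gamma\le1/2$. Let $\mathcal T(t)=e^{-tA}$.

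\begin{lemma}[See \cite{Davies,Davies2,GT,Nittka}]\label{known}
\leavevmode
\begin{itemize}
\item[(i)] We have $\mathcal T(t)1=1$, and $\mathcal T(t)$ has a nonnegative symmetric kernel, continuous on $\overline\Omega\times\overline\Omega$, with
\[
\mathcal T(t;x,x')+t|\partial_t\mathcal T(t;x,x')|\le Ct^{-n/2}e^{Ct-c|x-x'|^2/t},\qquad t>0 .
\]
\item[(ii)] There are $\eta\in\,]0,1[$ and $\Lambda\ge1$ such that every $W\in D(A)$ is continuous on $\overline\Omega$ and, for $x\in\overline\Omega$ and $0<r\le\rho\le1+T$,
\[
\osc_{B(x,r)}W\le C(r/\rho)^\eta\rho^{1-n/2}\big(\|\nabla W\|_{L^2(B(x,\Lambda\rho))}+\rho\|AW\|_{L^2(B(x,\Lambda\rho))}\big).
\]
\end{itemize}
\end{lemma}

Part (ii) is the De Giorgi--Nash estimate \cite[Theorems 8.17 and 8.22]{GT} combined with Poincar\'e's inequality. Near $\partial\Omega$ it is applied after flattening and even reflection, as in \cite{Nittka}. A right-hand side in $L^2$ is admissible because $n\le3$.

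The solution operators are Mittag-Leffler functions of $A$. For $\alpha<1$ they are
\begin{align*}
\Ha(t)&=E_{\alpha,1}(-t^\alpha A)=\int_0^\infty\varphi_\alpha(\theta)\mathcal T(t^\alpha\theta)\,d\theta,\\
\Ka(t)&=E_{\alpha,\alpha}(-t^\alpha A)=\alpha\int_0^\infty\theta\varphi_\alpha(\theta)\mathcal T(t^\alpha\theta)\,d\theta,
\end{align*}
where $\varphi_\alpha$ is a bounded probability density that decays faster than any exponential \cite{Borai,Mainardi}. For $\alpha=1$ both equal $\mathcal T(t)$. We put
\[
\Ea(t)=t^{\alpha-1}\Ka(t),\qquad SF(t)=\int_0^t\Ea(t-t')F(t')\,dt'.
\]

\begin{lemma}\label{kernel}
For $\lambda\ge0$ we have $0<E_{\alpha,\alpha}(-\lambda)\le C(1+\lambda)^{-2}$. For $0<t\le T$, the operator $\Ka(t)$ maps finite measures on $\overline\Omega$ into $D(A)$. With $\ell=t^{\alpha/2}$ and $\xi=|x-x'|/\ell$, the kernels of $\Ka(t)$ and $A\Ka(t)$ satisfy
\[
0\le\Ka(t;x,x')\le C\ell^{-n}e^{-2\xi},\qquad |A\Ka(t;x,x')|\le C\ell^{-n-2}\xi^{-2n/5}e^{-2\xi}.
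\]
\end{lemma}

\begin{proof}
Let $\alpha<1$. The first claim follows from $E_{\alpha,\alpha}(-\lambda)=\alpha\int_0^\infty\theta\varphi_\alpha(\theta)e^{-\lambda\theta}d\theta$. The second holds because $A\mathcal T(t)$ maps measures into $L^2$ with norm at most $Ct^{-1-n/4}e^{Ct}$, and $n/4<1$. For the kernel bounds, use Lemma~\ref{known}(i) together with
\[
e^{-c\xi^2/\theta}\le Ce^{C\theta-2\xi}\min\{1,(\theta/\xi^2)^{n/5}\}.
\]
The resulting powers $\theta^{1-n/2}$ and $\theta^{-3n/10}$ are integrable at $0$. For $\alpha=1$, take $\theta=1$.
\end{proof}

Consequently, for $1\le q\le q_1\le\infty$ and $0\le\gamma\le1$,
\begin{equation}\label{smooth}
\|\Ea(t)\|_{\mathcal L(L^q,L^{q_1})}\le Ct^{\alpha-1}\ell^{-n(1/q-1/q_1)},\qquad
\|(1+A)^\gamma\Ea(t)\|_{\mathcal L(L^2)}\le Ct^{\alpha-1}\ell^{-2\gamma},
\end{equation}
and measures are allowed when $q=1$. The function $t^{\alpha-1}\ell^{-b}$ belongs to $L^1(0,T)$ if $b<2$, and to $L^{p'}(0,T)$ if $b<1$. We identify $L^1(dx+\mu)$ with a space of measures. Then $S$ maps $L^p(0,T;L^1(dx+\mu))$ into $C([0,T],L^1(\Omega))$, and $L^\infty(0,T;L^2(\Omega))$ into $C([0,T],X)$.

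Our hypothesis on the nonlinear term is the following.

\medskip\noindent$(H_1)$ There is $m\ge1$ such that $|f(y)-f(y')|\le C(1+|y|+|y'|)^{m-1}|y-y'|$ for all $y,y'\in\mathbb R$.

\begin{definition}
Let $u\in L^p(0,T;L^1(\mu))$. A mild solution of \eqref{sys} is a function $y\in C([0,T],L^1(\Omega))\cap L^\infty(0,T;L^m(\Omega))$ such that
\begin{equation}\label{mild}
y(t)=\Ha(t)y_0+S\big(f(y)+u\mu\big)(t),\qquad 0\le t\le T .
\end{equation}
\end{definition}

By \eqref{smooth} with $(q,q_1)=(1,m)$ and the singular Gronwall inequality, there is at most one mild solution when $m<n/(n-2)$. When $n=3$ and $m<5$, the choice $(6/m,6)$ gives uniqueness in $C([0,T],X)$. Our second hypothesis concerns the free evolution.

\medskip\noindent$(H_2)$ We have $y_0\in X\cap L^\infty(\Omega)$, and \eqref{sys} with $u=0$ has a mild solution $\bar y$ that is bounded on $\Omega\times[0,T]$.

\medskip\noindent This holds, for example, if $y_0=0$ and $f(0)=0$. It implies $\bar y\in C([0,T],X)$.

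We denote by $\capa$ the outer capacity associated with $H^1(\mathbb R^n)$, and ``q.e.'' means outside a set of zero capacity. The following facts are standard \cite{AH}. For $v\in X$, the mean of $v$ over $B(x,r)$ has a limit as $r\to0$ for q.e.\ $x\in\overline\Omega$. We take this limit as the value $v(x)$; it agrees with the trace almost everywhere on $\partial\Omega$. Every convergent sequence in $X$ has a subsequence that converges q.e.

\begin{definition}
Let $\Sigma\subset\overline\Omega$. System \eqref{sys} is \emph{exactly $\Sigma$-controllable} with controls in $U$ if, for each $z_d\in X$, there are $u\in U$ and a mild solution $y$ such that $y(T)\in X$ and $y(T)=z_d$ q.e.\ on $\Sigma$.
\end{definition}

For an open set $\Sigma=\omega\subset\Omega$, this is exact regional controllability to the restrictions of elements of $X$. For a relatively open set $\Sigma=\Gamma\subset\partial\Omega$, it is the exact $\mathcal B$-controllability of \cite{TET,Zerrik}: the final trace on $\Gamma$ can be any element of $H^{1/2}(\Gamma)$, the space of restrictions of $H^{1/2}(\partial\Omega)$. Indeed, a function whose trace vanishes on $\Gamma$ agrees near each point of $\Gamma$ with an element of $H^1_0(\Omega)$, so it vanishes q.e.\ on $\Gamma$.

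\section{Exact Regional and $\mathcal B$-Controllability}\label{s3}

We first construct controls that prescribe the final state on a nonempty compact set $K\subset\supp\mu$. Two cases are treated together.

\medskip\noindent\emph{Case 1.} The measure $\mu$ is arbitrary and $m<n/(n-2)$. We put $s=1$.

\smallskip\noindent\emph{Case 2.} We have $\mu=\chi_D\,dx$, with $|D\cap B(x,r)|\ge cr^n$ for $x\in K$ and $0<r\le1$, and $m\le(n+2)/(n-2)$. We put $s=2$.

\medskip The control will act during a final interval of length $\tau\le\min\{1,T\}$. \emph{The constants $C$ and $c$ below do not depend on $\tau$.} For $j\ge0$, set
\[
h=\tau^{\alpha/2},\qquad h_j=2^{-j}h,\qquad I_j=[T-h_j^p,\,T-h_{j+1}^p[\,.
\]
We equip $X$ with the norm $\|v\|_h^2=\langle Av,v\rangle+h^{-2}\|v\|^2$. Let $K_\rho=\{x\in\Omega:\dist(x,K)<\rho\}$, and let $X_K$ be the closure in $X$ of the functions that vanish on some $K_\rho$. The elements of $X_K$ vanish q.e.\ on $K$. Our target space is the Hilbert space $Y=X/X_K$. Its dual consists of the $g\in X'$ that vanish on $X_K$, and
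\[
\|g\|_{Y'}^2=\langle g,(A+h^{-2})^{-1}g\rangle .
\]
Lipschitz functions act on $Y$ and $Y'$ by multiplication.

For a function $v$ on $\Omega$, extended by zero, define
\[
\|v\|_{s_1,q;r}=\Big(\sum_Qr^n\Big(r^{-n}\int_Q|v|^{s_1}\Big)^{q/s_1}\Big)^{1/q},
\]
where $Q$ runs over the half-open cubes of the grid $r\mathbb Z^n$. Measures are allowed when $s_1=1$. This norm increases with $s_1$, and it is the $L^q$ norm when $s_1=q$. Let $Z$ be the Banach space of sources $F$, with values in $L^1(dx+\mu)$, that vanish for $t<T-\tau$ and satisfy
\[
\|F\|_Z^2=\sum_{j\ge0}h_j^2\esssup_{t\in I_j}\|F(t)\|_{s,2;h_j}^2<\infty .
\]
Since $\Omega$ is bounded, $|I_j|\le h_j^p$ and $p\ge2$, the space $Z$ is continuously embedded in $L^p(0,T;L^s(dx+\mu))$.

\begin{lemma}\label{lemZ}
Let $w=e^\psi$, where $\psi:\mathbb R^n\to\mathbb R$ has Lipschitz constant at most $1/h$. For $F\in Z$:
\begin{itemize}
\item[(i)] $SF(T)\in X$ and $\|w\,SF(T)\|_h\le C\|wF\|_Z$;
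\item[(ii)] $\big\|\,|w\,SF|^k\big\|_Z\le Ch^{\kappa_k}\|wF\|_Z^k$ for $k\in\{1,m\}$, where $\kappa_k=2-\frac12(k-1)(n-2)\ge0$;
\item[(iii)] $SF\in L^\infty(0,T;L^m(\Omega))$ and, in Case 2, $SF\in C([0,T],X)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $G(x)=e^{-|x|}$ and $G_\ell=\ell^{-n}G(\cdot/\ell)$. For $\ell\le r$, $s_1\ge s$ and $q\ge2$,
\begin{equation}\label{young}
\big\|G_\ell*|v|\big\|_{s_1,q;r}\le C(r/\ell)^{n/s-n/s_1}\,r^{n/q-n/2}\|v\|_{s,2;r}.
\end{equation}
To see this, scale to $r=1$. By Young's inequality, the part of $v$ in a cube $Q'$ contributes at most $C\ell^{n/s_1-n/s}e^{-\dist(Q,Q')/2}\|v\|_{L^s(Q')}$ to the norm in $L^{s_1}(Q)$. Then apply the discrete Young inequality and $l^2\subset l^q$. When $s_1=2$, the same proof works for $G(x)=|x|^{-2n/5}e^{-|x|}$, which is square integrable.

For $\ell\le h$ we have $w(x)\le e^{|x-x'|/\ell}w(x')$. By Lemma~\ref{kernel}, the kernels of $w\Ka w^{-1}$ and $\ell^2wA\Ka w^{-1}$ are therefore dominated by these two choices of $CG_\ell$. Put $b_j=h_j\esssup_{I_j}\|wF\|_{s,2;h_j}$.

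(i) Let $W_j=\int_{I_j}\Ea(T-t)F(t)\,dt\in D(A)$. In this integral $h_j/2\le\ell\le h_j$, so \eqref{young} gives
\begin{equation}\label{block}
h_j^{-1}\|wW_j\|+h_j\|wAW_j\|\le Cb_j .
\end{equation}
Testing $AW_i$ against $w^2W_j$ yields
\[
\int w^2a\nabla W_i\cdot\nabla W_j=\int w^2W_j\big(AW_i-2a\nabla W_i\cdot\nabla\psi\big).
\]
For $i=j$ we deduce $\|w\nabla W_j\|\le Cb_j$. For $i<j$ the right-hand side is then at most $C2^{i-j}b_ib_j$ in absolute value. Hence $\sum_jW_j$ converges in $X$, and $\|w\sum_jW_j\|_h^2\le C\sum_jb_j^2$.

(ii) Let $t\in I_j$ and split $SF(t)$ into the contributions of the intervals $I_i$, $i\le j$. If $i\le j-2$, then $ch_i\le\ell\le h_i$, and we use \eqref{young} with $r=h_i$ and $s_1=q=2k$. If $i\in\{j-1,j\}$, we use it with $r=h_i$, $s_1=ks$ and $q=2k$. The time integral then converges, because $n/s-n/(ks)<2$ in both cases. We obtain
\begin{equation}\label{state}
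\|w\,SF(t)\|_{ks,2k;h_j}\le C\sum_{i\le j}h_i^{1-n/2+n/(2k)}b_i\le Ch_j^{-1/k}h^{\kappa_k/k}\sum_{i\le j}2^{-(j-i)/k}b_i .
\end{equation}
Since $\||v|^k\|_{s,2;r}=\|v\|_{ks,2k;r}^k$, the claim follows from the discrete Young inequality and $l^2\subset l^{2k}$.

(iii) Take $w=1$. In Case 1 we have $1-n/2+n/(2m)>0$, so the first inequality in \eqref{state} bounds $\|SF(t)\|_{L^m}$ uniformly in $t$.

In Case 2, let $t\in I_j$. The contributions of the $I_i$ with $i\le j-2$ satisfy \eqref{block} and are summed as in (i). By \eqref{smooth} with $\gamma=1/2$, each of the remaining ones has norm at most $Cb_i$ in $X$. Thus $\sup_t\|SF(t)\|_h\le C\|F\|_Z$. Now $F$ is the limit in $Z$ of its truncations to $[0,T-h_j^p[$, which belong to $L^\infty(0,T;L^2(\Omega))$. Hence $SF\in C([0,T],X)$. Finally, $X\subset L^m(\Omega)$.
\end{proof}

The next two lemmas are the core of the argument. For $g\in X'$, $W\in D(A)$ and $\rho>0$, put
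\begin{gather*}
d_\rho(g)=\rho\,\|(1+\rho^2A)^{-1}g\|,\\
M_\rho(W)=\rho^{-1}\|W\|_{L^2(K_{3\rho})}+\|\nabla W\|_{L^2(K_{3\rho})}+\rho\|AW\| .
\end{gather*}
We denote by $\zeta$ a cut-off with $0\le\zeta\le1$ and $|\nabla\zeta|\le1/\rho$, equal to $1$ on $K_{2\rho}$ and to $0$ outside $K_{3\rho}$.

\begin{lemma}\label{dual}
If $g\in Y'$ and $W\in D(A)$, then $|\langle g,W\rangle|\le Cd_\rho(g)M_\rho(W)$ for every $\rho>0$.
\end{lemma}

\begin{proof}
Let $V=(A+\rho^{-2})^{-1}g\in X$, so that $\|V\|=\rho\,d_\rho(g)$. Take $\chi$ equal to $0$ on $K_\rho$ and to $1$ outside $K_{2\rho}$, with $|\nabla\chi|\le1/\rho$. Since $\chi^2V\in X_K$,
\[
\int a\nabla V\cdot\nabla(\chi^2V)+\rho^{-2}\|\chi V\|^2=0 .
\]
Hence $\|\nabla V\|_{L^2(\Omega\setminus K_{2\rho})}\le C\rho^{-1}\|V\|=Cd_\rho(g)$. Next, $(1-\zeta)W\in X_K$. Using the symmetry of $a$ and testing $AW$ against $\zeta V$, we get
\[
\langle g,W\rangle=\langle g,\zeta W\rangle=\int\zeta V(\rho^{-2}W+AW)+\int a\nabla\zeta\cdot(W\nabla V-V\nabla W).
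\]
As $\nabla\zeta$ vanishes almost everywhere outside $K_{3\rho}\setminus K_{2\rho}$, each term is at most $Cd_\rho(g)M_\rho(W)$.
\end{proof}

We now show that $M_\rho(W)$ is controlled by finitely many samples of $W$, up to a small error.

\begin{lemma}\label{sample}
Let $L=5\Lambda$. There are $\vartheta\in\,]0,1[$ and $C$ with the following property. Let $0<r\le1$, let $N\ge1$ be an integer, and put $\varepsilon=L^{-N}$. Let $P$ be a maximal $\varepsilon r$-separated subset of $K$, and for $x\in P$ let $\nu_x$ be a probability measure on $B(x,\varepsilon r/2)$. Then, for $W\in D(A)$,
\[
M_{\varepsilon r}(W)^2\le Cr^{n-2}\sum_{x\in P}\Big|\int W\,d\nu_x\Big|^2+C\vartheta^N\big(\|\nabla W\|^2+r^2\|AW\|^2\big).
\]
\end{lemma}

\begin{proof}
Write
\[
O=r^{n-2}\sum_{x\in P}\Big|\int W\,d\nu_x\Big|^2,\qquad b=\|\nabla W\|^2+r^2\|AW\|^2,\qquad e(\rho)=\|\nabla W\|^2_{L^2(K_\rho)} .
\]
Let $\varepsilon r\le\rho\le r/L$, and let $P'$ be a maximal $\rho$-separated subset of $P$. The balls $B(x,5\rho)$, $x\in P'$, cover $K_{3\rho}$, and the balls $B(x,L\rho)$ have bounded overlap. On $B(x,5\rho)$ we have $|W|\le|\int W\,d\nu_x|+\osc_{B(x,5\rho)}W$. Lemma~\ref{known}(ii) and $\rho^{n-2}\le r^{n-2}$ therefore give
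\begin{equation}\label{poinc}
\rho^{-2}\|W\|_{L^2(K_{3\rho})}^2\le C\big(O+e(L\rho)+\rho^2\|AW\|^2\big).
\end{equation}
Testing $AW$ against $\zeta W$ gives
\[
e(\rho)\le C\rho^{-1}\|W\|_{L^2(K_{3\rho})}\Big(\rho\|AW\|+\big(e(L\rho)-e(\rho)\big)^{1/2}\Big).
\]
By \eqref{poinc} and Young's inequality,
\[
e(\rho)\le\tfrac12e(L\rho)+C_1\big(e(L\rho)-e(\rho)\big)+C\big(O+\rho^2\|AW\|^2\big).
\]
Add $C_1e(\rho)$ to both sides and put $\vartheta=(C_1+\frac12)/(C_1+1)$. Then
\[
e(\rho)\le\vartheta\,e(L\rho)+C\big(O+(\rho/r)^2b\big).
\]
Since $L^{-2}<\vartheta<1$ and $e(r)\le b$, iteration yields $e(L^{-i}r)\le C(O+\vartheta^ib)$ for $0\le i\le N$. Take $i=N-1$ and use \eqref{poinc} with $\rho=\varepsilon r$.
\end{proof}

We can now define the controls. Let $\varepsilon=L^{-N}$, with $N$ to be chosen. For each $j$, take a maximal $\varepsilon h_j$-separated set $P_j\subset K$. For $x\in P_j$, take a probability measure $\nu_{j,x}\ll\mu$ on $B(x,\varepsilon h_j/2)$. This is possible because $K\subset\supp\mu$. In Case 2 we use the normalized restriction of $\mu$ to that ball. For $\mathbf c=(c_{j,x})\in l^2$, put
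\[
J\mathbf c(t)=h_j^{n/2-1}\sum_{x\in P_j}c_{j,x}\,\nu_{j,x}\qquad(t\in I_j),
\]
and $J\mathbf c(t)=0$ for $t<T-\tau$. A weight acts on sequences by $(w\mathbf c)_{j,x}=w(x)c_{j,x}$.

For fixed $j$, the balls are disjoint, each meets at most $2^n$ cubes of side $h_j$, and each cube meets at most $C\varepsilon^{-n}$ balls. In Case 2 we also have $\|\nu_{j,x}\|^2\le C(\varepsilon h_j)^{-n}$. Hence, for $w$ as in Lemma~\ref{lemZ},
\begin{equation}\label{J}
\|wJ\mathbf c\|_Z\le C_\varepsilon\|w\mathbf c\|_{l^2}.
\end{equation}
In particular, $J\mathbf c=u\mu$ with $u\in L^p(0,T;L^s(\mu))$. We define the bounded operator
\[
H:l^2\longrightarrow Y,\qquad H\mathbf c=SJ\mathbf c(T)+X_K,
\]
and denote its adjoint by $H^*:Y'\to l^2$.

\begin{proposition}\label{lin}
There are $N$ and $\beta\in\,]0,1[$, independent of $\tau$, such that $HH^*:Y'\to Y$ is invertible and the right inverse $H^\dagger=H^*(HH^*)^{-1}$ satisfies
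\[
\|e^\psi H^\dagger z\|_{l^2}\le C\|e^\psi z\|_Y,\qquad z\in Y,
\]
for every real $\psi$ with Lipschitz constant at most $\beta/h$.
\end{proposition}

\begin{proof}
(i) We first prove that $\|g\|_{Y'}\le C\|H^*g\|_{l^2}$. We have $(H^*g)_{j,x}=h_j^{n/2-1}\int W_j\,d\nu_{j,x}$, where
\[
W_j=\int_{I_j}\Ea(T-t)g\,dt=h_j^2\phi(h_j^2A)g,\qquad
\phi(\lambda)=\int_{2^{-p}}^1t^{\alpha-1}E_{\alpha,\alpha}(-t^\alpha\lambda)\,dt .
\]
The function $\phi$ is continuous, and $0<\phi(\lambda)\le C(1+\lambda)^{-2}$. Thus $W_j\in D(A)$ and
\[
\|\nabla W_j\|+h_j\|AW_j\|\le Cd_{h_j}(g).
\]
For $\lambda\ge0$ and $0<\delta\le1$ we have, uniformly in $\delta$,
\[
\sum_jh_j^2\phi(h_j^2\lambda)\ge\frac c{\lambda+h^{-2}},\qquad
\sum_j\frac{(\delta h_j)^2}{(1+(\delta h_j)^2\lambda)^2}\le\frac C{\lambda+h^{-2}} .
\]
For the first inequality, keep only the least $j$ with $h_j^2\lambda\le1$. For the second, sum two geometric series. By the spectral theorem,
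\[
\sum_j\langle g,W_j\rangle\ge c\|g\|_{Y'}^2,\qquad\sum_jd_{\delta h_j}(g)^2\le C\|g\|_{Y'}^2 .
\]
Apply Lemma~\ref{dual} with $\rho=\varepsilon h_j$, Lemma~\ref{sample} with $r=h_j$, and the Cauchy--Schwarz inequality. This gives
\[
c\|g\|_{Y'}^2\le C\sum_jd_{\varepsilon h_j}(g)M_{\varepsilon h_j}(W_j)\le C\|g\|_{Y'}\big(\|H^*g\|_{l^2}+\vartheta^{N/2}\|g\|_{Y'}\big),
\]
with constants independent of $N$. We fix $N$ so large that the last term is absorbed. Then $HH^*$ is coercive and $\|(HH^*)^{-1}\|\le C$.

(ii) Let $\psi$ have Lipschitz constant at most $1/h$. On the complexified spaces, $H_\lambda=e^{\lambda\psi}He^{-\lambda\psi}$ is an entire function of $\lambda$. By Lemma~\ref{lemZ}(i) and \eqref{J}, with $w=e^{(\operatorname{Re}\lambda)\psi}$, we have $\|H_\lambda\|\le C$ for $|\lambda|\le1$. Schwarz's lemma gives $\|H_\lambda-H\|\le C|\lambda|$.

For a small $\beta>0$, independent of $\tau$ and $\psi$, the operator $H_\beta H_{-\beta}^*=e^{\beta\psi}HH^*e^{-\beta\psi}$ is thus close enough to $HH^*$ to have an inverse of norm at most $C$. Hence
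\[
e^{\beta\psi}H^\dagger e^{-\beta\psi}=H_{-\beta}^*(H_\beta H_{-\beta}^*)^{-1}
\]
has norm at most $C$.
\end{proof}

The weights are what allows large targets. The norm $\|z\|_h$ of a fixed target blows up as $h\to0$, but the nonlinear term depends only on its size in balls of radius about $h$.

\begin{proposition}\label{nonlin}
Assume $(H_1)$, $(H_2)$, and either Case 1 or Case 2. Let $z_d\in X$. For every sufficiently small $\tau$, there are a control $\tilde u\in L^p(0,T;L^s(\mu))$, vanishing for $t<T-\tau$, and a mild solution $y$ such that $y(T)-z_d\in X_K$. In Case 2, $y\in C([0,T],X)$.
\end{proposition}

\begin{proof}
(i) \emph{Local norms.} For $\xi\in\mathbb R^n$, let $w_\xi(x)=e^{-\beta|x-\xi|/h}$. On $Z$ and on $Y$, define $\loc v=\sup_\xi\|w_\xi v\|$, using the norm of the respective space. For fixed $h$, these norms are equivalent to the original ones. For $k\in\{1,m\}$,
\[
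w_\xi^{1/k}\le C\sum_{l\in\mathbb Z^n}e^{-\beta|l|/k}\,w_{\xi+hl},
\]
so $\|w_\xi^{1/k}F\|_Z\le C\loc F$. Lemma~\ref{lemZ}, inequality \eqref{J} and Proposition~\ref{lin} now give
\begin{equation}\label{locest}
\loc{SF(T)}\le C\loc F,\qquad\loc{\,|SF|^k}\le Ch^{\kappa_k}\loc F^k,\qquad\loc{JH^\dagger\rr}\le C_0\loc\rr .
\end{equation}
From $|v|^{m-1}|v'|\le|v|^m+|v'|^m$ and homogeneity, we deduce
\[
\loc{\,|SF|^{m-1}|SF'|\,}\le Ch^{\kappa_m}\loc F^{m-1}\loc{F'} .
\]
Let $\mathcal N(F)=f(\bar y+SF)-f(\bar y)$. By $(H_1)$ and $(H_2)$, it maps $Z$ into $Z$, and
\begin{equation}\label{lip}
\loc{\mathcal N(F)-\mathcal N(F')}\le C\big(h^2+h^{\kappa_m}(\loc F+\loc{F'})^{m-1}\big)\loc{F-F'} .
\end{equation}

(ii) \emph{Smallness.} Let $z=z_d-\bar y(T)\in X$. Its class in $Y$ satisfies
\[
R:=\loc z\le C\sup_\xi\big(\|w_\xi\nabla z\|+h^{-1}\|w_\xi z\|\big).
\]
We claim that $h^{\kappa_m}R^{m-1}\to0$ as $h\to0$. This is clear if $m=1$. If $n=2$, then $\kappa_m=2$, and H\"older's inequality gives $R=O(h^{-2/q})$ for every finite $q>2$, which suffices. If $n=3$, then $h^{-1}\|w_\xi z\|\le C\|w_\xi^{1/2}z\|_{L^6}$. Split the integrals at $|x-\xi|=\sqrt h$. The absolute continuity of the integrals of $|\nabla z|^2$ and $z^6$ shows that $R\to0$, and the claim follows from $\kappa_m\ge0$.

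By \eqref{lip}, the Lipschitz constant $\delta$ of $\mathcal N$ on the ball $\loc F\le(2C_0+1)R$ therefore tends to $0$ with $\tau$.

(iii) \emph{Fixed points.} Let $\tau$ be small and $\loc F\le2C_0R$. Then $G\mapsto\mathcal N(F+G)$ is a contraction of the ball $\loc G\le R$ of $Z$. Its fixed point $G(F)$ is $2\delta$-Lipschitz in $F$, and $G(0)=0$. If $F=u\mu$, then
\[
y_u=\bar y+S\big(F+G(F)\big)
\]
is a mild solution, and it has the stated regularity by Lemma~\ref{lemZ}.

For $\rr\in Y$ with $\loc\rr\le2R$, take $u\mu=JH^\dagger\rr$. Since $HH^\dagger$ is the identity, we have in $Y$
\begin{equation}\label{Psi}
\Psi(\rr):=\rr+z_d-y_u(T)=z-S\big(G(JH^\dagger\rr)\big)(T).
\end{equation}
By \eqref{locest}, the map $\Psi$ is $C\delta$-Lipschitz, and $\Psi(0)=z$. When $C\delta\le1/2$, it is a contraction of the ball $\loc\rr\le2R$. Its fixed point gives the control $\tilde u$.
\end{proof}

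We are ready for the main result.

\begin{theorem}\label{thmA}
Assume $(H_1)$ with $m<n/(n-2)$, and $(H_2)$. Let $\mu$ be a finite positive Borel measure on $\overline\Omega$, and let $\Sigma\subset\overline\Omega$. System \eqref{sys} is exactly $\Sigma$-controllable with controls in $L^{2/\alpha}(0,T;L^1(\mu))$ if and only if
\[
\capa(\Sigma\setminus\supp\mu)=0 .
\]
In particular, it is exactly $\mathcal B$-controllable on a relatively open set $\Gamma\subset\partial\Omega$ if and only if $\Gamma\subset\supp\mu$.
\end{theorem}

\begin{proof}
For sufficiency, apply Proposition~\ref{nonlin}, Case 1, to $K=\overline\Sigma\cap\supp\mu$. If this set is empty, then $\capa\Sigma=0$ and $u=0$ will do.

Suppose now that $\capa(\Sigma\setminus\supp\mu)>0$. By countable subadditivity, there is $x_0\in\Sigma\setminus\supp\mu$ such that $\capa(\Sigma\cap B(x_0,r))>0$ for all $r>0$. We show that every mild solution is bounded near $x_0$.

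Since $m<n/(n-2)$, we can fix $0<\gamma<2/n-(m-1)/m$. Suppose that $B(x_0,r)$ does not meet $\supp\mu$ and that $y\in L^\infty(0,T;L^q(B(x_0,r)))$ for some $q\ge m$. Put $1/q_1=\max\{0,1/q-\gamma\}$, so that $m/q-1/q_1<2/n$. Consider the terms in \eqref{mild}. The term $\Ha(t)y_0$ is bounded. By Lemma~\ref{kernel}, the sources located outside $B(x_0,r)$ give a bounded contribution on $B(x_0,r/2)$. By \eqref{smooth}, the contribution of $\chi_{B(x_0,r)}f(y)$ is bounded in $L^{q_1}$. Thus $y(t)$ is bounded in $L^{q_1}(B(x_0,r/2))$ for $0\le t\le T$. Starting from $q=m$, we reach $q_1=\infty$ in finitely many steps.

The function $z_d(x)=\log\log(e+|x-x_0|^{-1})$ belongs to $X$ and tends to $+\infty$ at $x_0$. It therefore cannot agree with $y(T)$ q.e.\ on $\Sigma$.

The last assertion holds because nonempty relatively open subsets of $\partial\Omega$ have positive capacity.
\end{proof}

We turn to bounded control operators. We call $\Sigma$ a \emph{regular region} if it is a nonempty open subset of $\Omega$ (and then $d=n$) or of $\partial\Omega$ (and then $d=n-1$), and its $d$-dimensional measure $\sigma$ satisfies
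\[
\sigma(\Sigma\cap B(x,r))\ge cr^d\qquad(x\in\Sigma,\ 0<r\le1).
\]
The upper bound $\sigma(\Sigma\cap B(x,r))\le Cr^d$ is automatic.

\begin{theorem}\label{thmB}
Assume $(H_1)$ with $m<(n+2)/(n-2)$, and $(H_2)$. Let $\mu=\chi_D\,dx$ with $D\subset\Omega$ measurable, and let $\Sigma$ be a regular region. The following are equivalent:
\begin{itemize}
\item[(a)] system \eqref{sys} is exactly $\Sigma$-controllable with controls in $L^{2/\alpha}(0,T;L^2(D))$ and solutions in $C([0,T],X)$;
\item[(b)] there is $c>0$ such that $|D\cap B(x,r)|\ge cr^n$ for all $x\in\Sigma$ and $0<r\le1$.
\end{itemize}
If $n=3$ and $m=5$, then (b) still implies (a).
\end{theorem}

\begin{proof}
Condition (b) extends to $K=\overline\Sigma$ and implies $K\subset\supp\mu$. Proposition~\ref{nonlin}, Case 2, then gives (a), including for $n=3$, $m=5$.

Suppose that (b) fails. Choose $x_i\in\Sigma$ and $R_i\le1$ with $\delta_i=R_i^{-n}|D\cap B(x_i,R_i)|\to0$, and put $r_i=R_i(\delta_i+1/i)^{1/(2n)}$. Then
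\begin{equation}\label{thin}
r_i/R_i\to0,\qquad r_i^{-n}|D\cap B(x_i,R_i)|\to0 .
\end{equation}

(i) \emph{Test functionals.} By regularity, there are $c_0\in\,]0,1/4[$ and, for large $i$, points $x_i'\in\Sigma$ with $4c_0r_i\le|x_i'-x_i|<r_i$. Let $\pi_i$ and $\pi_i'$ be the normalized restrictions of $\sigma$ to $\Sigma\cap B(x_i,c_0r_i)$ and $\Sigma\cap B(x_i',c_0r_i)$. Put
\[
g_i=r_i^{n/2-1}(\pi_i-\pi_i')\in X',\qquad v_i(x)=r_i^{1-n/2}\chi\big((x-x_i)/r_i\big),
\]
where $\chi$ is smooth, equal to $1$ for $|x|\le c_0$ and to $0$ for $|x|\ge2c_0$. The sequence $(v_i)$ is bounded in $X$, taken here with its usual norm, and $\langle g_i,v_i\rangle=1$.

Write $\ell=t^{\alpha/2}=\lambda r_i$. We claim that
\begin{equation}\label{test}
\ell\,\|\Ka(t)g_i\|\le C\min\{\lambda^{1/2},\lambda^{-\eta}\},\qquad0<t\le T .
\end{equation}
By Lemma~\ref{kernel}, $\|\Ka(t)\pi_i\|_{L^1}\le C$ and $\|\Ka(t)\pi_i\|_{L^\infty}\le C\ell^{-n}\lambda^d$, and likewise for $\pi_i'$. So the left-hand side is at most $C\lambda^{1-(n-d)/2}$, which proves \eqref{test} for $\lambda\le2$. For $\lambda\ge2$ and $\|v\|=1$, Lemma~\ref{known}(ii) with $\rho=\ell$ and \eqref{smooth} give
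\[
|\langle g_i,\Ka(t)v\rangle|\le r_i^{n/2-1}\osc_{B(x_i,2r_i)}\Ka(t)v\le C\lambda^{-\eta}\ell^{-1},
\]
and \eqref{test} follows.

By the spectral theorem and \eqref{test},
\[
\|g_i\|_{X'}^2\le C\int_0^T\ell^2\|\Ka(t)g_i\|^2\,\frac{dt}t\le C .
\]
Also, $\langle g_i,v\rangle=O(r_i^{n/2})$ for Lipschitz $v$. Hence $g_i\to0$ uniformly on compact subsets of $X$.

(ii) \emph{The control term.} By \eqref{smooth}, the integral defining $S(\chi_Du)(T)$ converges in $H^{3/4}(\Omega)$, on which $g_i$ is continuous. Since $t^{\alpha-1}=\ell\,t^{-1/p'}$,
\[
|\langle g_i,S(\chi_Du)(T)\rangle|\le\|u\|_{L^p(0,T;L^2(D))}\Big(\int_0^T\big(\ell\,\|\chi_D\Ka(t)g_i\|\big)^{p'}\frac{dt}t\Big)^{1/p'} .
\]
For fixed $\lambda$, Lemma~\ref{kernel} gives $\ell\,|\Ka(t)g_i(x)|\le C_\lambda r_i^{-n/2}e^{-2|x-x_i|/(\lambda r_i)}$. By \eqref{thin}, this function tends to $0$ in $L^2(D)$. As $dt/t=p\,d\lambda/\lambda$, estimate \eqref{test} and dominated convergence show that the last integral tends to $0$.

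(iii) \emph{The nonlinear term.} Let $y$ range over a bounded subset of $C([0,T],X)$. Then $f(y)$ is bounded in $L^\infty(0,T;L^q(\Omega))$ for some $q>2n/(n+2)$. By Sobolev's embedding, $L^q\subset D(A^\gamma)'$ for some $\gamma<1/2$. By \eqref{smooth}, $Sf(y)(T)$ is bounded in $D(A^{\gamma'})$ for $1/2<\gamma'<1-\gamma$. Thus $\Ha(T)y_0+Sf(y)(T)$ stays in a compact subset of $X$.

(iv) \emph{Conclusion.} Let $\mathcal R_k$ be the set of $z_d\in X$ that are reached on $\Sigma$ with
\[
\|u\|_{L^p(0,T;L^2(D))}+\|y\|_{C([0,T],X)}\le k .
\]
For such targets, $\langle g_i,z_d\rangle=\langle g_i,y(T)\rangle$. By (i)--(iii), $g_i\to0$ uniformly on $\mathcal R_k$, and hence on its closure. Since $\langle g_i,v_i\rangle=1$ with $(v_i)$ bounded, this closure contains no ball. By Baire's theorem, $\bigcup_k\mathcal R_k\ne X$, so (a) fails.
\end{proof}

\begin{remark}
For an internal regular region $\omega$, Lebesgue's density theorem shows that (b) means $|\omega\setminus D|=0$. For a boundary region, $D$ need not contain any open set. In the critical case $n=3$, $m=5$, the solution constructed above is bounded on $\Omega\times[0,T']$ for each $T'<T$, by \eqref{smooth}. By Gronwall's inequality, it is the only mild solution with this property.
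\end{remark}

The two exponents in Theorem~\ref{thmB} cannot be raised.

\begin{proposition}\label{sharp}
Let $\Sigma$ be a regular region and $D=\Omega$. Property (a) fails in each of the following situations:
\begin{itemize}
\item[(i)] $(H_1)$ holds with $m<(n+2)/(n-2)$, $(H_2)$ holds, and $2/\alpha$ is replaced by some $p_1>2/\alpha$;
\item[(ii)] $n=3$, $y_0=0$ and $f(y)=-|y|^{m-1}y$ with $m>5$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) By \eqref{smooth}, the map $u\mapsto Su(T)$ is bounded from $L^{p_1}(0,T;L^2(\Omega))$ into $D(A^\gamma)$ for some $\gamma>1/2$, so it is compact into $X$. This replaces step (ii) of the previous proof, and the other steps apply with any $x_i\in\Sigma$ and $r_i\to0$.

(ii) For $b>0$, let $S_b$ be defined as $S$, with $A+b$ in place of $A$. The operator $bS_b$ is a positive contraction of $L^1(\Omega\times\,]0,T[)$, and $bS_b1=1-E_{\alpha,1}(-bt^\alpha)\le1$. Moreover, $S-S_b=bS_bS=bSS_b$, and $bS_b$ tends strongly to the identity as $b\to\infty$. These last two facts are checked on products of a function of time and an eigenfunction, and they extend by density.

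Let $F\in L^1(\Omega\times\,]0,T[)$, $w=SF$ and $\lambda>0$. Put $E=\{w>\lambda\}$ and $w_+=(w-\lambda)_+$. Then
\[
\int_EbS_bF=b\int_E(w-bS_bw)\ge b\int_E(w_+-bS_bw_+)\ge0 .
\]
Letting $b\to\infty$, we get $\int_EF\ge0$.

Now let $y$ be a solution as in (a), and put $b=\lambda^{m-1}$ and $v=S_b|u|\ge0$. Then $w=y-v=SF$, where
\[
F=u-|u|+bv-|y|^{m-1}y .
\]
On $E$ we have $y>v+\lambda$, so $F<0$ there. Hence $E$ is a null set. Arguing likewise with $-y$, and using continuity in time, we obtain $|y(T)|\le\lambda+v(T)$. By Lemma~\ref{kernel} and H\"older's inequality, $\|v(T)\|\le Cb^{-1/2}$, where $C$ now depends on $u$ and $y$. With the trace inequality $\|w\|^2_{L^2(\partial\Omega)}\le C\|w\|\,\|w\|_{H^1}$, this gives
\[
\|(|y(T)|-\lambda)_+\|^2\le C\lambda^{1-m},\qquad\|(|y(T)|-\lambda)_+\|_{L^2(\partial\Omega)}^2\le C\lambda^{(1-m)/2}.
\]
Take $x_0\in\Sigma$ and $z_d=|x-x_0|^{-\gamma}$, which belongs to $X$ for $0<\gamma<1/2$. For large $\lambda$,
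\[
\int_\Sigma(z_d-\lambda)_+^2\,d\sigma\ge c\lambda^{2-d/\gamma}.
\]
As $\gamma\to1/2$, the exponent tends to $-4$ if $d=3$ and to $-2$ if $d=2$. Since $m>5$, the target $z_d$ is not reachable when $\gamma$ is close to $1/2$.
\end{proof}

The construction also yields an iterative scheme and an error estimate for finite arrays.

\begin{corollary}\label{cor}
Under the assumptions of Proposition~\ref{nonlin}, fix $z_d\in X$ and a sufficiently small $\tau$.
\begin{itemize}
\item[(i)] The controls defined by
\[
\rr_1=z_d-\bar y(T),\qquad u_i\mu=JH^\dagger\rr_i,\qquad\rr_{i+1}=\rr_i+z_d-y_{u_i}(T)\quad\text{in }Y
\]
converge geometrically to $\tilde u$ in $L^p(0,T;L^s(\mu))$.
\item[(ii)] In Case 1, let $\mu$ be purely atomic, let $K=\overline\Gamma$ with $\Gamma$ relatively open in $\partial\Omega$, and choose Dirac masses for the $\nu_{j,x}$. Let $\tilde u^{\,i}$ be the control $\tilde u$ switched off at time $T-h_i^p$. It uses $O(2^{(n-1)i})$ pointwise actuators, and its norm is at most that of $\tilde u$. As $i\to\infty$, it reaches $z_d$ with error $o(1)$ in $H^{1/2}(\Gamma)$ and $o(2^{-i/2})$ in $L^2(\Gamma)$.
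\end{itemize}
\end{corollary}

\begin{proof}
Part (i) is the Picard iteration for \eqref{Psi}.

For (ii), note that $P_j$ has $O(2^{(n-1)j})$ points. The sources $F^i=\tilde u^{\,i}\mu$ satisfy $\loc{F^i}\le2C_0R$ and tend to $F=\tilde u\mu$ in $Z$. Hence $F^i+G(F^i)-F-G(F)$ tends to $0$ in $Z$. It vanishes before $T-h_i^p$, because the Picard iterates for $G(F^i)$ and $G(F)$ agree there. By Lemma~\ref{lemZ}(i) and \eqref{block}, the difference of the final states is $o(1)$ in $X$ and $o(2^{-i})$ in $L^2(\Omega)$. The trace inequality finishes the proof.
\end{proof}

\section{Algorithm and Examples}\label{s4}

Corollary~\ref{cor} justifies the following procedure. Its correction step is the one proposed in \cite{TET}. The differences are that the pseudo-inverse is taken directly on the target region, and that the control acts during a short final interval.

\medskip\noindent\textbf{Algorithm 1.}
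\begin{enumerate}
\item Given $\alpha$, $T$, $K$, $\mu$, $z_d$ and a tolerance, choose a small $\tau$ and form $J$ and $H$.
\item Compute $\bar y$ and put $\rr_1=z_d-\bar y(T)$.
\item Define $u_i$ by $u_i\mu=JH^\dagger\rr_i$, and solve \eqref{sys} with this control.
\item Put $\rr_{i+1}=\rr_i+z_d-y_{u_i}(T)$. Return to step 3 until $\|\rr_{i+1}-\rr_i\|_Y$ is below the tolerance.
\end{enumerate}

We now apply the theorems to the two systems of \cite{TET}. In both, $\Omega=\,]0,1[^2$, $A=-\Delta$, $f(y)=y^2$ and $y_0=0$, so $(H_1)$ and $(H_2)$ hold. The simulations in \cite{TET} approximate particular targets, and the negative statements below do not contradict them.

\begin{example}
Let $\alpha=0.3$, $T=3$ and $\Gamma=\{0\}\times\,]0,0.1[$. The zone $[0,0.2]\times[0.2,0.4]$ used in \cite{TET} lies at a positive distance from $\Gamma$. By Theorem~\ref{thmA}, it does not give exact $\mathcal B$-controllability, even if the control may depend on $x$. Consider instead the strips
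\[
D=\Omega\cap\bigcup_{j\ge1}\big\{x:\ 2^{-j}<x_1<(1+\delta_j)2^{-j}\big\},\qquad0<\delta_j\le1 .
\]
For any choice of $(\delta_j)$, every target in $H^{1/2}(\Gamma)$ is reached by a control in $L^{20/3}(0,3;L^1(D))$. By Theorem~\ref{thmB}, controls in $L^{20/3}(0,3;L^2(D))$ and solutions in $C([0,3],X)$ suffice if $\inf_j\delta_j>0$, but not if $\delta_j\to0$.
\end{example}

\begin{example}
Let $\alpha=0.6$, $T=2$ and $\Gamma=\{0\}\times\,]0,0.3[$. By Theorem~\ref{thmA}, no finite family of fixed pointwise actuators gives exact $\mathcal B$-controllability. Consider the array
\[
x_{j,l}=(2^{-j},l2^{-j}),\qquad j\ge1,\quad0<l<2^j,\qquad\mu=\sum_{j,l}4^{-j}\delta_{x_{j,l}} .
\]
It is discrete in $\Omega$ and accumulates at every point of the side $x_1=0$. Hence every target in $H^{1/2}(\Gamma)$ is reached exactly by a source $\sum u_{j,l}(t)\delta_{x_{j,l}}$ with $(u_{j,l})\in L^{10/3}(0,2;l^1)$. On the other hand, $\supp\mu$ has empty interior, so the system is not exactly $\omega$-controllable for any nonempty open $\omega\subset\Omega$. The implication from internal to boundary exact controllability proved in \cite{TET} thus has no converse.
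\end{example}

\section{Conclusion}\label{s5}

For semilinear Caputo diffusion systems in dimensions two and three, with a bounded free solution and under the stated growth conditions, exact regional controllability depends only on the position of the actuator relative to the region. For controls integrable in space, the support of the actuator must contain the region up to a set of zero capacity. For square integrable distributed controls and regular regions, the control zone must have uniformly positive density along the region. Neither criterion involves the diffusion matrix or the final time, and the fractional order enters only through the exponent $2/\alpha$.

We have not proved that the density condition is necessary at the critical exponent $m=5$ in dimension three. It would also be of interest to find its counterpart for irregular target sets, to treat dimensions $n\ge4$, and to study derivatives with nonsingular kernels.

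\end{document}
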